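\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{\bf A Short Proof of the Triple-Differences Decomposition under Staggered Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Triple-differences designs are often estimated by a regression with three sets of fixed effects. Strezhnev (2023) showed that, under staggered adoption, the treatment coefficient is a normalized sum of 2x2x2 comparisons, and determined exactly which comparisons enter. The original proof computes the residualized treatment and then cancels treatment patterns case by case. This paper proves the full theorem without either step. The apparently irregular list of comparisons turns out to be a single condition on the difference-in-differences of the \emph{treatment indicator}. Four exchanges of summation indices reduce the resulting sum to one that the least-squares normal equations evaluate directly. The argument is self-contained and gives the same weights and the same normalizing constant.
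\end{abstract}

\section{Introduction}

When parallel trends is in doubt, applied researchers often correct a difference-in-differences (DiD) by subtracting a second, ``placebo'' DiD, computed on the same units and periods in another stratum \citep{gruber,olden}. With many units $s$, strata $r$ and periods $t$, this idea is commonly implemented by fitting
\begin{equation}\label{eq:reg}
Y_{srt}=\tau D_{srt}+\alpha_{sr}+\gamma_{st}+\delta_{rt}+\varepsilon_{srt},
\end{equation}
where $D_{srt}$ indicates treatment. \citet[Theorem 3.2]{strezhnev} expressed the least-squares coefficient $\hat\tau$ in terms of 2x2x2 triple differences. Sixteen combinations of a primary and a placebo DiD appear, and in only one of them is a treated cell compared with seven untreated cells. This explains why heterogeneous effects can make $\hat\tau$ misleading.

The original proof has two long parts. The first applies the Frisch--Waugh--Lovell theorem, finds the residualized treatment by repeated substitution, and expands its sum of squares. The second splits the numerator into eight primary treatment patterns, crosses each of the two survivors with sixteen placebo patterns, and decides which rows vanish or cancel. One could shorten the first part by quoting the three-way within transformation \citep{balazsi}, but the case analysis would remain.

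This paper replaces both parts. For the first, taking the triple difference of the \emph{fitted equation} removes the fixed effects, and the normal equations remove the residual. No auxiliary regression has to be solved. For the second, the treatment indicator has its own DiD, which under staggered adoption can only be $-1$, $0$ or $1$. Written in terms of this number, the sixteen combinations become one indicator, and all of the cancellation takes place in a single chain of four equalities.

The approach has several precedents. \citet{bacon} uses a pairwise-difference formula for covariances to decompose the two-way fixed effects estimator. \citet[Appendix D]{ishimaru} uses the same U-statistics identity to connect that result, and a related one of \citet{li}, to two-unit, two-period comparisons. The closest work is \citet{strezhnev} itself. The theorem is his, as is the observation that exchanging a pair of indices negates a triple difference, which he uses to cancel individual rows. What is added here is the description of the weights that makes the rows unnecessary, together with the direct use of the normal equations. Later work on triple differences studies alternative estimators, event-study regressions and moderation \citep{ortiz,hsieh,zhang}. I am not aware of another proof of this theorem.

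Section \ref{sec:def} fixes the setting. Section \ref{sec:dec} states the decomposition and explains the argument. Section \ref{sec:app} works through a small design, and Section \ref{sec:disc} discusses the role of each assumption. Appendix \ref{app:proofs} contains the entire proof.

\section{Defining the triple-differences comparisons}\label{sec:def}

Consider a balanced panel with $s\in\{1,\dots,S\}$, $r\in\{1,\dots,R\}$ and $t\in\{1,\dots,T\}$. The outcomes $Y_{srt}$ are arbitrary real numbers, $D_{srt}\in\{0,1\}$, and $\hat\tau$ is the ordinary least-squares coefficient in \eqref{eq:reg}. The decomposition is an identity in the sample and needs two assumptions.

\begin{assumption}[Staggered adoption]\label{a:stag}
There are adoption times $G_{sr}\in\{1,\dots,T,\infty\}$ such that $D_{srt}=\ind{t\ge G_{sr}}$.
\end{assumption}

\begin{assumption}[No collinearity]\label{a:rank}
The array $D_{srt}$ is not of the form $\alpha_{sr}+\gamma_{st}+\delta_{rt}$.
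\end{assumption}

\citet{strezhnev} also excludes treatment in the first period, which is not needed here. Assumption \ref{a:rank} says only that $\hat\tau$ is uniquely defined, and is implicit in his statement.

A \emph{comparison} is a tuple $q=(s,r,t,s',r',t')$. The symbol $\sum_q$ denotes the sum over all $(SRT)^2$ tuples, with repeated indices allowed. Dependence on $q$ is suppressed in the notation.

\begin{definition}[Double and triple differences]
For any array $X$, let
\[
\tilde X_r=X_{srt}-X_{s'rt}-X_{srt'}+X_{s'rt'},
\qquad
\Delta X=\tilde X_r-\tilde X_{r'}.
\]
For the treatment array, write $d=\tilde D_r$ and $d'=\tilde D_{r'}$.
\end{definition}

Thus $\tilde Y_r$ is the primary DiD and $\tilde Y_{r'}$ is the placebo DiD. Since $\Delta X=0$ when $r'=r$, none of the sums over $q$ below changes if it is restricted to $r'\ne r$, as in the original statement.

\begin{definition}[Treatment patterns]
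For $i,j,k,l\in\{0,1\}$, the indicator of the pattern $ij|kl$ in stratum $r$ is
\[
[ij|kl]_r=\ind{(D_{srt},D_{s'rt},D_{srt'},D_{s'rt'})=(i,j,k,l)}.
\]
\end{definition}

The left half of a pattern describes the two units at time $t$, and the right half describes them at time $t'$. For example, $[10|11]_r=D_{srt}(1-D_{s'rt})D_{srt'}D_{s'rt'}$.

Finally, let $N$ count treated cells, with subscripts showing the indices held fixed. So $N_{sr}=\sum_tD_{srt}$, $N_s=\sum_{r,t}D_{srt}$, $N=\sum_{s,r,t}D_{srt}$, and likewise for $N_{st}$, $N_{rt}$, $N_r$ and $N_t$. The normalizing constant is
\begin{equation}\label{eq:omega}
\begin{aligned}
\omega={}&SRT\,N-SR\sum_{s,r}N_{sr}^2-ST\sum_{s,t}N_{st}^2-RT\sum_{r,t}N_{rt}^2\\
&+S\sum_sN_s^2+R\sum_rN_r^2+T\sum_tN_t^2-N^2.
\end{aligned}
\end{equation}

\section{Decomposing the regression by symmetry}\label{sec:dec}

Least squares enters only through the following lemma. \citet{strezhnev} reaches the same formula through the residualized treatment. Appendix \ref{app:lemma} reads it off the fitted equation.

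\begin{lemma}\label{lem:ols}
Under Assumption \ref{a:rank}, $\omega>0$ and $\sum_qD_{srt}\,\Delta Y=\omega\hat\tau$.
\end{lemma}

This sum includes every comparison whose first cell is treated. The theorem says which of these comparisons are left after cancellation.

\begin{theorem}[Triple-differences decomposition; \citealp{strezhnev}]\label{thm:main}
Under Assumptions \ref{a:stag} and \ref{a:rank},
\[
\hat\tau=\omega^{-1}\sum_q W\,\bigl(\tilde Y_r-\tilde Y_{r'}\bigr),
\]
where $\omega$ is given by \eqref{eq:omega} and
\begin{equation}\label{eq:W}
\begin{aligned}
W={}&\Bigl(\underbrace{[10|00]_r}_{\text{valid primary}}+\underbrace{[10|11]_r}_{\text{invalid primary}}\Bigr)\\
&\quad\times\Bigl(\underbrace{[00|00]_{r'}}_{\text{valid placebo}}
+\underbrace{[00|11]_{r'}+[01|01]_{r'}+[11|11]_{r'}+[11|00]_{r'}+[10|10]_{r'}}_{\text{invalid placebos}}\Bigr)\\
&+[10|00]_r\Bigl(\underbrace{[01|00]_{r'}+[11|10]_{r'}}_{\text{flipped}}\Bigr)
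+[10|11]_r\Bigl(\underbrace{[01|11]_{r'}+[00|10]_{r'}}_{\text{flipped}}\Bigr).
\end{aligned}
\end{equation}
\end{theorem}

The labels, which are Strezhnev's, reflect the causal content of each comparison. For the proof it is better to look at the \emph{treatment gaps} between the two units in stratum $r$,
\[
x=D_{srt}-D_{s'rt},\qquad y=D_{srt'}-D_{s'rt'},\qquad\text{so that}\quad d=x-y.
\]
Appendix \ref{app:thm} shows that all of \eqref{eq:W} amounts to
\begin{equation}\label{eq:key}
W=\ind{(x,y)=(1,0),\ d'\ne1}.
\end{equation}
In words, the regression takes each primary DiD, which has $d=1$, and compares it with every stratum in which the DiD of treatment is different. The six placebo patterns are the ways to have $d'=0$, and the four flipped patterns are the ways to have $d'=-1$. Two strata with $d=d'=1$ contribute nothing, because each is subtracted from the other.

The theorem holds for every outcome array, and taking $Y=D$ shows what $\omega$ counts. In that case $\hat\tau=1$, so $\omega=\sum_qW(1-d')$. This is the number of comparisons with $W=1$, with the flipped ones counted twice.

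\section{Application: Two Units, Two Strata and Four Periods}\label{sec:app}

A small design, which plays no part in the proof, illustrates the rule \eqref{eq:key}. Let $S=R=2$ and $T=4$, with $G_{11}=2$, $G_{21}=4$, $G_{12}=\infty$ and $G_{22}=3$. Put $U_t=Y_{11t}-Y_{21t}-Y_{12t}+Y_{22t}$. Table \ref{tab:ex} lists the eight comparisons with $(x,y)=(1,0)$ and $r'\ne r$.

\begin{table}[ht]
\centering
\caption{Comparisons in a design with four periods}\label{tab:ex}
\begin{tabular}{cc|cc|rc|c}
$(s,r)$&$(t,t')$&Pattern in $r$&Pattern in $r'$&$d'$&$W$&$\Delta Y$\\
\hline
$(1,1)$&$(2,1)$&$10|00$&$00|00$&$0$&$1$&$U_2-U_1$\\
$(1,1)$&$(3,1)$&$10|00$&$01|00$&$-1$&$1$&$U_3-U_1$\\
$(1,1)$&$(2,4)$&$10|11$&$00|01$&$1$&$0$&$U_2-U_4$\\
$(1,1)$&$(3,4)$&$10|11$&$01|01$&$0$&$1$&$U_3-U_4$\\
$(2,2)$&$(3,1)$&$10|00$&$01|00$&$-1$&$1$&$U_3-U_1$\\
$(2,2)$&$(3,2)$&$10|00$&$01|01$&$0$&$1$&$U_3-U_2$\\
$(2,2)$&$(4,1)$&$10|00$&$11|00$&$0$&$1$&$U_4-U_1$\\
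$(2,2)$&$(4,2)$&$10|00$&$11|01$&$1$&$0$&$U_4-U_2$\\
\hline
\end{tabular}

\smallskip
{\footnotesize\textit{Notes:} In each row, $s'$ is the other unit and $r'$ is the other stratum.}
\end{table}

The two rows with $d'=1$ cancel, and the other six sum to $4(U_3-U_1)$. Formula \eqref{eq:omega} gives
\[
\omega=96-56-64-64+36+40+56-36=8,
\]
which agrees with the count of four ordinary comparisons and two flipped ones. Hence $\hat\tau=(U_3-U_1)/2$.

This can be checked directly. With two units and two strata, \eqref{eq:reg} reduces to a regression of $U_t$ on a constant and the corresponding treatment contrast, here $(0,1,2,1)$. The centered regressor is $(-1,0,1,0)$, so the slope is again $(U_3-U_1)/2$.

\section{Discussion}\label{sec:disc}

The proof shows what each hypothesis does. Balance makes the set of comparisons a full product, so that indices can be exchanged and summed separately. No collinearity makes $\omega$ positive. Staggered adoption is used twice: it excludes $d,d'=\pm2$, and it makes a change in treatment status reveal which of $t$ and $t'$ is later.

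Staggered adoption cannot be dropped. In a 2x2x2 panel with pattern $10|01$ in one stratum and $00|00$ in the other, $W$ is identically zero, although $Y=D$ gives $\hat\tau=1$. What remains true for any real-valued treatment satisfying Assumption \ref{a:rank}, by \eqref{eq:sym} and \eqref{eq:fit} below, is
\[
\hat\tau=\frac{\sum_q\Delta D\,\Delta Y}{\sum_q(\Delta D)^2}.
\]
This is the three-way counterpart of the pairwise-difference representations in \citet{ishimaru}. Like the original theorem, the results here do not cover panels with missing cells.

\appendix

\section{Proofs}\label{app:proofs}

Each of the swaps $s\leftrightarrow s'$, $r\leftrightarrow r'$ and $t\leftrightarrow t'$ permutes the comparisons and negates $\Delta X$. Each of the four terms of $d$, and each of the eight terms of $\Delta D$, is obtained from $D_{srt}$ by some of these swaps and carries one minus sign per swap. Undoing the swaps term by term gives, for any array $X$,
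\begin{equation}\label{eq:sym}
\sum_qD_{srt}\,\Delta X=\frac14\sum_qd\,\Delta X=\frac18\sum_q\Delta D\,\Delta X.
\end{equation}

\subsection{Proof of Lemma \ref{lem:ols}}\label{app:lemma}

Let $e$ be the least-squares residual in \eqref{eq:reg}. The normal equations say that $\sum_{s,r,t}D_{srt}e_{srt}=0$, and that $e$ sums to zero over any one index when the other two are fixed.

The triple difference of an array that depends on only two indices is zero, so the fitted equation gives $\Delta Y=\hat\tau\,\Delta D+\Delta e$. Every term of $\Delta e$ other than $e_{srt}$ contains a primed index and sums to zero over it. Hence $\sum_qD_{srt}\,\Delta e=SRT\sum_{s,r,t}D_{srt}e_{srt}=0$, and
\begin{equation}\label{eq:fit}
\sum_qD_{srt}\,\Delta Y=\hat\tau\sum_qD_{srt}\,\Delta D.
\end{equation}

The eight terms of $\sum_qD_{srt}\,\Delta D$ are the eight terms of $\omega$, with the same signs. Indeed,
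\begin{align*}
\sum_qD_{srt}D_{srt}&=SRT\,N,&
\sum_qD_{srt}D_{srt'}&=SR\sum_{s,r}N_{sr}^2,\\
\sum_qD_{srt}D_{sr't'}&=S\sum_sN_s^2,&
\sum_qD_{srt}D_{s'r't'}&=N^2,
\end{align*}
and the other four follow by permuting the roles of $s$, $r$ and $t$.

Finally, \eqref{eq:sym} gives $\omega=\frac18\sum_q(\Delta D)^2$. If this were zero, the equation $\Delta D=0$ at $s'=r'=t'=1$ would express $D_{srt}$ as a sum of terms each depending on at most two of $s,r,t$. That contradicts Assumption \ref{a:rank}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

By Assumption \ref{a:stag}, the gaps $x$ and $y$ both lie in $\{0,1\}$ if $G_{sr}\le G_{s'r}$, and both lie in $\{-1,0\}$ otherwise. So $d=x-y\in\{-1,0,1\}$, and likewise $d'\in\{-1,0,1\}$.

Now read \eqref{eq:W} in terms of gaps. A half-pattern has gap $1$ if it is $10$, gap $-1$ if it is $01$, and gap $0$ if it is $00$ or $11$. The two primary patterns are therefore exactly those with gaps $(1,0)$. The six placebo patterns are exactly those with equal gaps, that is, with $d'=0$. The four flipped patterns are exactly those with gaps $(-1,0)$ or $(0,1)$, that is, with $d'=-1$. The four products of a primary and a flipped pattern that are absent from \eqref{eq:W} are identically zero: by Assumption \ref{a:stag}, each of $10|00$, $01|00$, $11|10$ forces $t>t'$, while each of $10|11$, $01|11$, $00|10$ forces $t<t'$. This proves \eqref{eq:key}.

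It follows that
\begin{align*}
\sum_qW\,\Delta Y
&\overset{\text{(a)}}{=}\frac12\sum_q\ind{d=1,\ d'\ne1}\,\Delta Y
\overset{\text{(b)}}{=}\frac12\sum_q\ind{d=1}\,\Delta Y\\
&\overset{\text{(c)}}{=}\frac14\sum_qd\,\Delta Y
\overset{\text{(d)}}{=}\sum_qD_{srt}\,\Delta Y,
\end{align*}
for the following reasons.
\begin{enumerate}
\item[(a)] The condition $d=1$ means that $(x,y)$ is $(1,0)$ or $(0,-1)$. Swapping both units and periods sends $(x,y)$ to $(-y,-x)$ and fixes $d'$ and $\Delta Y$, so the two possibilities contribute equally.
\item[(b)] Swapping strata preserves the condition $d=d'=1$ and negates $\Delta Y$, so these comparisons sum to zero.
\item[(c)] We have $d=\ind{d=1}-\ind{d=-1}$. Swapping units exchanges the two indicators and negates $\Delta Y$.
\item[(d)] This is \eqref{eq:sym}.
\end{enumerate}
By Lemma \ref{lem:ols}, the last sum equals $\omega\hat\tau$ and $\omega>0$. \qed

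\end{document}
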